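# Safe and effective Monte Carlo from black-box estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen and Zhou showed that mixture importance sampling with control variates is asymptotically as accurate as its best component, run on that component's share of the budget. Their method evaluates every sampling density at every point. We obtain a finite sample version of their guarantee from the outputs of the methods alone. We assume $m$ independent simulation methods with nonnegative outputs, whose means are at most the target $I$, and at least one of which is unbiased. No range, variance or tail bound is known. For a level $\delta$ chosen in advance, a simple sequential rule exceeds $I$ with probability at most $\delta$. With probability $1-2\delta$, its error is at most a constant times the Chernoff bound for the best method on its share of the budget, plus a term of order $I/n$. The constant tends to one as $\delta$ and the largest share tend to zero. For equal shares, no rule based on the outputs has a smaller limiting constant. We also show that a fixed allocation loses a factor of order at least $\sqrt{\log m}$, and that every unbiased rule can inherit an infinite variance. For importance sampling, positivisation extends the guarantee to integrands of both signs.

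KEY WORDS: common mean, empirical likelihood, importance sampling, infinite variance, positivisation, sequential allocation

## 1 Introduction

Our problem is to compute

$$I=\int_{\mathcal D}f(x)q(x)\,dx \tag{1}$$

when $m$ Monte Carlo methods are on offer and we do not know which to trust. One of them may be excellent. The others may have infinite variance, and may nevertheless look more stable than the good one in any run that we can afford.

Owen & Zhou (2000) answered this question for importance samplers with densities $p_1,\dots,p_m$. They sample from $\sum_j\alpha_jp_j$ and use the $p_j$ as control variates. If sampler $j$ has variance $\sigma_j^2$, their estimate from $n$ points has variance asymptotically at most

$$\min_j\frac{\sigma_j^2}{\alpha_jn}. \tag{2}$$

That construction needs a common sample space, and $m$ density evaluations at each point. Particle filters, annealed importance sampling and multilevel splitting generally supply neither. Each is a program that returns a nonnegative number with mean $I$.

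We show that this is enough. The rule is to give each method a score, based on a discounted geometric mean of its outputs, and always to run the method with the highest score. Put $L=\log(1/\delta)$. For every $n>m$, with probability at least $1-2\delta$, the resulting estimate satisfies

$$0\le I-\hat I\le\min_j\left\{\rho\,\sigma_j\sqrt{\frac{2L}{\alpha_j(n-m)}}+\rho^2\frac{IL}{\alpha_j(n-m)}\right\},\qquad \rho=1+\frac1{\sqrt L}+\sqrt{\max_j\alpha_j}, \tag{3}$$

where the minimum is over the unbiased methods. Apart from $\rho$ and the $m$ lost runs, the first term is the Gaussian tail bound for the variance (2). A version of (3) holds even when every variance is infinite. For equal $\alpha_j$, the leading constant in that version is asymptotically optimal for each nondegenerate distribution of the good method.

There are limits to what we claim. We match the bound (2), and the mixture estimate can be far better than (2) when its components complement each other. Our estimate is biased downwards, and we bound its error probabilities, not its mean squared error. It certifies a lower bound for $I$, but no upper bound.

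### 1.1 Outline

Section 2 gives the assumptions, and an example on which the familiar ways of pooling estimates fail. Section 3 defines the scores. Section 4 presents the rule. Theorem 1 there shows that it is safe, and Theorems 2 and 3 show that it is effective, with and without finite variances.

Section 5 has the lower bounds. Theorem 4 applies to all sequential rules. Three further results treat algorithms that know the densities, fixed allocations and unbiased rules. Section 6 handles integrands of mixed sign.

### 1.2 Background

Defensive mixtures are due to Hesterberg (1995), and multiple importance sampling to Veach & Guibas (1995). The approach of Owen & Zhou (2000) was developed by Tan (2004), He & Owen (2014) and Kondapaneni et al. (2019). Elvira et al. (2015) save density evaluations by forming mixtures within groups. All of these evaluate one sampler's density at another's points.

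Estimating a common mean from the outputs alone goes back at least to Graybill & Deal (1959), for normal data. The closest Monte Carlo work is Neufeld et al. (2014). They use bandit algorithms to allocate runs among unbiased estimators with bounded outputs. A known bound rules out the hidden spikes that concern us here.

Gogate, Bidyuk & Dechter (2007) use nonnegativity to get lower confidence limits from importance sampling. Our scores are one-sided empirical likelihood limits, in the form used for bandits and betting (Honda & Takemura 2015, Waudby-Smith & Ramdas 2024). Lemma 1 is not new. It was conjectured by Wang & Zhao (2003) and proved by Ming, Shen & Wang (2026). Choosing the largest of several lower limits is the pessimism principle of off-policy selection (Sakhi et al. 2024, Ryu et al. 2025), where a union bound costs a factor $\log m$.

For bounded rewards, Even-Dar, Mannor & Mansour (2006) remove that factor by sequential elimination, and Hassidim, Kupfer & Singer (2020) find the sharp worst case constant. Li, Fan & Hong (2025) analyze greedy selection by summing boundary crossing times, a device we use in Theorem 1.

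What is new here is a rule that needs no knowledge of scale or tails, pays no $\log m$, and adapts to the whole distribution of the best method with the optimal limiting constant. The lower bounds apply standard change of measure arguments to this setting.

## 2 Black-box estimators

### 2.1 Basic setting

Method $j$ produces independent outputs $Y_{j1},Y_{j2},\dots$ from an unknown distribution on $[0,\infty)$. Different methods are independent. We assume that $0<I<\infty$ and

$$E(Y_{j1})\le I,\qquad j=1,\dots,m. \tag{4}$$

Method $j$ is unbiased if equality holds, and then $\sigma_j^2\le\infty$ denotes its variance. For the other methods we set $\sigma_j=\infty$.

Importance sampling of $f\ge0$ has $Y_{ji}=f(X_{ji})q(X_{ji})/p_j(X_{ji})$ with $X_{ji}\sim p_j$. It satisfies (4) even if $p_j$ misses part of the support of $fq$.

A *rule* makes at most $n$ runs and then reports an estimate. It may choose each method in light of the earlier outputs, and it may randomize.

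### 2.2 Failure of the usual rules

**Example 1** *Let $I=1$, and run each method $\ell$ times. Method 1 is uniform on $\{0,2\}$. Method 2 returns $1/2$, except that with probability $\omega\ll1/\ell$ it returns $(1+\omega)/(2\omega)$. Method 3 returns $\ell$ with probability $1/\ell$, and otherwise returns $0$.*

All three are unbiased, and the average from method 1 has standard deviation $\ell^{-1/2}$. Method 2 will almost certainly show a sample variance of zero. Choosing the smallest sample variance or the largest effective sample size then gives $1/2$. So does weighting by inverse sample variances. A few copies of method 2 will also capture the median of the averages.

Method 2 errs on the low side, so one might take the largest average. But for large $\ell$, the average from method 3 is at least 2 with probability about $1-2/e$.

## 3 Discounted geometric means

A nonnegative method can hide a large part of its mean in a rare event. It has no comparable way to exaggerate its mean. The following score exploits that asymmetry.

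Fix an allowance $k_j>0$ and a discount rate $\gamma_j>0$. After $\ell>k_j$ runs, method $j$ has score

$$S_j(\ell)=\sup_{c\ge0}\left\{e^{-\gamma_j(1-k_j/\ell)}\prod_{i=1}^{\ell}(Y_{ji}+c)^{1/\ell}-c\right\}. \tag{5}$$

This lies between zero and the sample mean. For $0\le\ell\le k_j$ we put $S_j(\ell)=\infty$.

The first lemma shows that optimizing over the shift $c$ costs nothing.

**Lemma 1** *Let $Y_1,\dots,Y_\ell$ be independent, identically distributed and nonnegative, with mean at most $I$. Then for $u>0$,*

$$\Pr\left(\sup_{c\ge0}\prod_{i=1}^{\ell}\frac{Y_i+c}{I+c}>u\right)\le\frac1u.$$

**Proof:** Adding a nonnegative constant to the $Y_i$ can only increase the products, so assume that their distribution $P$ has mean $I$. By continuity in $c$, it suffices to treat finitely many shifts $c_1>\dots>c_K\ge0$. Let $W_r$ be the product at $c_r$. Let $B_r=\{\max_{v\le r}W_v>u\}$, with $B_0$ empty. Each $B_r$ is an increasing event in $(Y_1,\dots,Y_\ell)$.

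Under the probability measure $Q_r(B)=E(W_r1_B)$, the $Y_i$ are independent with distribution $(1-\lambda_r)P+\lambda_rP^*$. Here $\lambda_r=I/(I+c_r)$ and $P^*(dy)=yP(dy)/I$. Now $P^*$ is stochastically larger than $P$, and $\lambda_r$ increases with $r$. Hence $Q_r(B_{r-1})\ge Q_{r-1}(B_{r-1})$, and

$$u\Pr(B_r\setminus B_{r-1})\le Q_r(B_r)-Q_r(B_{r-1})\le Q_r(B_r)-Q_{r-1}(B_{r-1}),$$

where the last term is zero for $r=1$. Summing over $r$ gives $u\Pr(B_K)\le1$. $\square$

The event $S_j(\ell)>I$ is the event in Lemma 1 with $u=e^{\gamma_j(\ell-k_j)}$. Therefore every method satisfies

$$\Pr(S_j(\ell)>I)\le e^{-\gamma_j(\ell-k_j)},\qquad \ell\ge0. \tag{6}$$

Next we show that the score of a good method is unlikely ever to fall far below $I$. For an unbiased method $j$ and $t>0$, put $s=t/\gamma_j$ and define

$$G(a)=a\left\{E\left(1+\frac{Y_{j1}-I}{a}\right)^{-s}\right\}^{-1/s},\qquad D_j(t)=\inf_{a>I}\{a-G(a)+\gamma_ja\}. \tag{7}$$

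**Lemma 2** *If method $j$ is unbiased and $t>0$, then*

$$\Pr\Big(\inf_{\ell\ge0}S_j(\ell)<I-D_j(t)\Big)\le e^{-k_jt}.$$

**Proof:** Fix $a>I$ and put $c=a-I$. Then $G=G(a)$ is the power mean of order $-s$ of $Y_{j1}+c$, so $0<G\le a$. It follows that

$$e^{-\gamma_j}G-c\ge I-\{a-G+\gamma_ja\}.$$

The products $Z_\ell=\prod_{i\le\ell}\{G/(Y_{ji}+c)\}^s$ form a nonnegative martingale with mean one. If $S_j(\ell)<e^{-\gamma_j}G-c$, then using this $c$ in (5) gives $Z_\ell>e^{s\gamma_jk_j}=e^{k_jt}$. By the maximal inequality, this happens for some $\ell$ with probability at most $e^{-k_jt}$. Finally, let $a$ follow a minimizing sequence in (7). $\square$

## 4 Sequential allocation

Choose shares $\alpha_j>0$ summing to one, a level $\delta\in(0,1)$ and a budget $n>m$. Write $\bar\alpha=\max_j\alpha_j$ and $N=n-m$, with $L$ and $\rho$ as in (3). Split $N$ into

$$N_1=\frac N\rho,\qquad N_2=\frac{N}{\rho\sqrt L},\qquad N_3=\frac{N\sqrt{\bar\alpha}}{\rho},$$

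and take

$$k_j=\alpha_jN_1,\qquad \gamma_j=\frac1{\alpha_jN_2}+\frac L{N_3}. \tag{8}$$

In terms of $\eta_j=L/(\alpha_jN)$, these choices give

$$L/k_j=\rho\eta_j,\qquad \gamma_j\le\rho(\rho-1)\eta_j. \tag{9}$$

**The rule.** At each of $n$ steps, run a method whose current score is largest. If method $j$ has been run $\ell_j(\nu)$ times after $\nu$ steps, report

$$\hat I=\min_{0\le\nu\le n}\ \max_{1\le j\le m}S_j(\ell_j(\nu)). \tag{10}$$

Methods with infinite scores are served first. This takes at most $N_1+m\le n$ runs. So each method is run more than $k_j$ times, and $\hat I$ is finite.

**Theorem 1** *Under the assumptions of Section 2.1, $\Pr(\hat I>I)\le\delta$.*

**Proof:** Imagine all outputs generated in advance, and let $\tau_j=\min\{\ell:S_j(\ell)\le I\}$. If $\hat I>I$, then every method selected had a score above $I$ at the time. So method $j$ is run at most $\tau_j$ times, and $\sum_j\tau_j\ge n$.

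The $\tau_j$ are independent. By (6), $\tau_j$ is stochastically no larger than $\lceil k_j+\xi_j/\gamma_j\rceil$, where the $\xi_j$ are independent standard exponential variables. Because $\sum_j(k_j+1)=N_1+m$,

$$\Pr(\hat I>I)\le\Pr\Big(\sum_j\xi_j/\gamma_j\ge N_2+N_3\Big).$$

For $\theta=L/N_3$, equation (8) gives

$$E\big(e^{\theta\xi_j/\gamma_j}\big)=\frac{\gamma_j}{\gamma_j-\theta}=1+\theta\alpha_jN_2\le e^{\theta\alpha_jN_2}.$$

Markov's inequality now bounds the probability by $e^{\theta N_2-\theta(N_2+N_3)}=\delta$. $\square$

**Theorem 2** *Under the assumptions of Section 2.1, for every $\epsilon>0$,*

$$\Pr(\hat I<I-\epsilon)\le\exp\left\{-\frac N\rho\sum_{j=1}^m\alpha_j\left(\frac{\epsilon^2}{2(\sigma_j^2+I\epsilon)}-\gamma_j\right)_+\right\}. \tag{11}$$

*Furthermore, with probability at least $1-2\delta$,*

$$0\le I-\hat I\le\min_j\left\{\rho\,\sigma_j\sqrt{2\eta_j}+\rho^2I\eta_j\right\}. \tag{12}$$

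**Proof:** We first show that if $\sigma_j<\infty$, then

$$D_j(t)\le\sigma_j\sqrt{2(t+\gamma_j)}+I(t+\gamma_j). \tag{13}$$

Let $s=t/\gamma_j$. The function

$$\psi(u)=\frac{(1+u)^{-s}-1+su}{u^2}=s(s+1)\int_0^1(1-v)(1+uv)^{-s-2}\,dv$$

is decreasing on $(-1,\infty)$. In the power series of $\psi(-b)$ in $b$, the constant term is $s(s+1)/2$. Successive coefficients have ratios $(s+i)/(i+1)\le s+1$, for $i\ge2$. Taking $a=(s+1)I+z$ with $z>0$, we get

$$\psi(-I/a)\le\frac{s(s+1)}{2\{1-(s+1)I/a\}}=\frac{s(s+1)a}{2z}.$$

The variable $U=(Y_{j1}-I)/a$ has mean zero and is at least $-I/a$. Hence

$$E(1+U)^{-s}=1+E\{U^2\psi(U)\}\le1+\frac{s(s+1)\sigma_j^2}{2az}.$$

Using $(1+y)^{-1/s}\ge1-y/s$ in (7),

$$a-G(a)+\gamma_ja\le\frac{(s+1)\sigma_j^2}{2z}+\gamma_jz+\gamma_j(s+1)I.$$

The infimum over $z$ is the right side of (13), because $\gamma_j(s+1)=t+\gamma_j$.

From (10), whatever the other methods do,

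$$\hat I\ge\max_j\ \inf_{\ell\ge0}S_j(\ell). \tag{14}$$

Put $r_j=\epsilon^2/\{2(\sigma_j^2+I\epsilon)\}$. For finite $\sigma_j$ we have $Ir_j\le\epsilon$ and $(\epsilon-Ir_j)^2\ge2r_j\sigma_j^2$, so that $\sigma_j\sqrt{2r_j}+Ir_j\le\epsilon$. Thus (13) gives $D_j(r_j-\gamma_j)\le\epsilon$ whenever $r_j>\gamma_j$. Lemma 2, equation (14) and the independence of the methods now give (11).

For (12), take the minimizing $j$ and apply Lemma 2 with $t=L/k_j$. By (9), $t+\gamma_j\le\rho^2\eta_j$. So (13) and (14) give the upper inequality with probability at least $1-\delta$. Theorem 1 gives the lower one. $\square$

### 4.1 Interpretation of Theorem 2

Equation (12) is (3). It says that we do about as well as someone who was told the best method and was given $\alpha_jn$ runs of it. The bad methods do not appear in the bound. For $\delta\le1/e$ we always have $\rho\le3$. With 100 equal shares and $\delta=0.001$, we have $\rho<1.5$.

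Equation (11) shows that good methods reinforce each other. Averages of $\alpha_jn$ runs, weighted by their true inverse variances, have the Gaussian tail exponent $\sum_j\alpha_jn\epsilon^2/(2\sigma_j^2)$. The exponent in (11) has the same form. Each method pays a charge $k_j\gamma_j\le(\rho-1)L$, and a method that cannot cover its charge contributes zero.

### 4.2 Infinite variances

It may be that no method has a useful variance. For a distribution $P$ on $[0,\infty)$ with mean $I$, define

$$M(\theta)=E_P\,e^{-\theta(Y-I)},\qquad \Delta_P(t)=\inf_{\theta>0}\frac{t+\log M(\theta)}{\theta}. \tag{15}$$

This is always finite. Chernoff's bound says that an average of $\ell$ draws from $P$ falls below $I-\Delta_P(L/\ell)$ with probability at most $\delta$. Since $M\ge1$,

$$\Delta_P(vt)\le v\,\Delta_P(t),\qquad v\ge1. \tag{16}$$

Write $\Delta_j$ for this function when $P$ is the distribution of an unbiased method $j$. Then $\Delta_j(\eta_j)$ is the Chernoff bound for $\alpha_jN$ runs of that method.

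**Theorem 3** *Under the assumptions of Section 2.1, let $\delta\le1/e$. There are constants $C_1\le40$ and $C_2\le12$, depending only on $\rho$, such that with probability at least $1-2\delta$,*

$$0\le I-\hat I\le\min_{j\ \mathrm{unbiased}}\{C_1\Delta_j(\eta_j)+C_2I\eta_j\}. \tag{17}$$

*As $\rho\to1$, we have $C_1\to1$ and $C_2\to0$.*

**Proof:** For $0<A<s$, let

$$\kappa=\kappa(s,A)=(1+1/s)(1-A/s)^{-s-2}e^{-A}.$$

Expanding $\log(1-A/s)$ shows that $\kappa\ge1+1/s$ and that $\kappa$ decreases in $s$. We claim that

$$(1+u/s)^{-s}-1+u\le\kappa\,(e^{-u}-1+u),\qquad u\ge-A. \tag{18}$$

Both sides vanish at zero, as do their derivatives. For $u\ge0$, the derivative of the left side is

$$1-(1+u/s)^{-s-1}\le1-e^{-u(1+1/s)}\le(1+1/s)(1-e^{-u}).$$

For $-A\le u\le0$, the second derivative of the left side, divided by $e^{-u}$, is $(1+1/s)(1+u/s)^{-s-2}e^u$. This decreases in $u$ and equals $\kappa$ at $-A$. Integrating from zero proves (18) in both cases.

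Fix an unbiased $j$, and take $t=L/k_j=\rho\eta_j$ and $s=t/\gamma_j$. For $0<\theta\le A/I$, put $a=s/\theta>I$. Substitute $u=\theta(Y_{j1}-I)$ in (18) and take expectations. This gives

$$E(1+u/s)^{-s}\le1+\kappa\{M(\theta)-1\}\le M(\theta)^\kappa.$$

Therefore $G(a)\ge aM(\theta)^{-\kappa/s}\ge a-\kappa\theta^{-1}\log M(\theta)$. Because $\gamma_ja=t/\theta$,

$$D_j(t)\le\frac{\kappa\log M(\theta)+t}{\theta},\qquad 0<\theta\le A/I.$$

By convexity, $\theta^{-1}\log M(\theta)$ is nondecreasing. So any $\theta>A/I$ in (15) can be replaced by $A/I$ at an extra cost of at most $It/A$. With (16), we conclude that

$$D_j(t)\le\kappa\Delta_j(t)+It/A\le\rho\kappa\,\Delta_j(\eta_j)+(\rho/A)I\eta_j.$$

By (9), $s\ge s_0=1/(\rho-1)\ge1/2$. Lemma 2, equation (14) and Theorem 1 then give (17), with $C_1=\rho\kappa(s_0,A)$ and $C_2=\rho/A$, for any $0<A<s_0$.

If $s_0<8$, take $A=1/4$ and use $\kappa(1/2,1/4)<13.3$. If $s_0\ge8$, take $A=s_0^{1/3}$. The inequality $-\log(1-y)\le y+y^2$ for $0\le y\le1/4$ then gives $\kappa(s_0,A)\le e^{3/A}$. The stated bounds and limits follow. $\square$

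### 4.3 Computation and unequal costs

Each step changes one score, and (5) is a concave maximization in one variable. For importance sampling, a draw from $p_j$ requires the value of $p_j$ only.

Suppose that a run of method $j$ has a known cost $w_j$, and that $n>\sum_jw_j$ is the total cost allowed. Put $N=n-\sum_jw_j$, and replace $k_j$ and $\gamma_j$ in (8) by $k_j/w_j$ and $w_j\gamma_j$. Stop when the selected run would overspend. Then $\hat I>I$ implies $\sum_jw_j\tau_j>n$, and the proof of Theorem 1 goes through. Equations (12) and (17) hold with $w_j\eta_j$ in place of $\eta_j$, so methods are judged by variance times cost.

## 5 Lower bounds

Owen & Zhou (2000) doubted that (2) could be improved in general, since the one good density gets only $\alpha_jn$ points. A sequential rule might hope to find the good method and give it the whole budget. We show that this does not improve the guarantee. Throughout this section, the comparison is with equal shares $\alpha_j=1/m$.

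### 5.1 Sequential rules

**Theorem 4** *Let $m\ge2$ and $0<\beta<1$, and suppose that*

$$t_0=\frac{m-1}{n}\{(1-\beta)\log(1/\beta)-1\}>0.$$

*Let $P$ be any distribution on $[0,\infty)$ with mean $I$. Take $0<d<\Delta_P(t_0)$ and $\epsilon\ge0$. Every rule with estimate $T$ has at least one of the following defects.*

*(i) For some list of nonnegative methods with a common mean $\mu\le I$, one of which has zero variance, $\Pr(T>\mu+\epsilon)>\beta$.*

*(ii) For some list of nonnegative methods with common mean $I$, one of which has distribution $P$, $\Pr(T\le I-d+\epsilon)>\beta$.*

**Proof:** Let $Q_\theta(dy)\propto e^{-\theta y}P(dy)$ have mean $\mu_\theta$. Its Kullback–Leibler divergence from $P$ is

$$\mathrm{KL}(Q_\theta,P)=\theta(I-\mu_\theta)-\log M(\theta).$$

This is continuous in $\theta$ and vanishes at zero. If it equals $t_0$ for some $\theta$, then $I-\mu_\theta\ge\Delta_P(t_0)$ there. Otherwise it stays below $t_0$, and its nonnegativity gives $I-\mu_\theta\ge\Delta_P(t_0)-t_0/\theta$ for all $\theta$. In both cases, some $Q=Q_\theta$ has $\mathrm{KL}(Q,P)\le t_0$ and mean $\mu\le I-d$.

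In list 0, methods $1,\dots,m-1$ have distribution $Q$, and method $m$ always returns $\mu$. Let $B=\{T\le\mu+\epsilon\}$. If (i) does not hold, then $\Pr_0(B)\ge1-\beta$. Under list 0, some method $j<m$ is run at most $n/(m-1)$ times on average.

In list 1, give this method the distribution $P$. Alter every other method so that, with probability $\omega$, it returns $\mu+(I-\mu)/\omega$ instead of its usual output. All of the means are now $I$. By the chain rule for divergence, as in Kaufmann, Cappé & Garivier (2016), the distributions of the rule's complete record satisfy

$$\mathrm{KL}(\Pr\nolimits_0,\Pr\nolimits_1)\le\frac{nt_0}{m-1}-n\log(1-\omega).$$

By the data processing inequality, the left side is at least $\Pr_0(B)\log\{1/\Pr_1(B)\}-\log2$. Choose $\omega$ so that $-n\log(1-\omega)<1-\log2$. Then $\Pr_1(B)>\beta$, which gives (ii). $\square$

To compare this with Theorem 3, put $\beta=2\delta$ and $\eta=mL/(n-m)$. Suppose that for all large $n$, some rule has absolute error within the bound (17), with probability at least $1-2\delta$, for certain constants $C_1$ and $C_2$. A constant method has $\Delta=0$, so (i) is excluded for $\epsilon=C_2I\eta$. Then (ii) and (16) give

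$$C_1\Delta_P(\eta)+2C_2I\eta\ge\Delta_P(t_0)\ge(t_0/\eta)\Delta_P(\eta).$$

For any $\theta_1>0$ we have $\Delta_P(\eta)\ge\min\{\eta,\log M(\theta_1)\}/\theta_1$. So $\Delta_P(\eta)/\eta\to\infty$ as $\eta\to0$, unless $P$ is a point mass. Letting $n\to\infty$,

$$C_1\ge\left(1-\frac1m\right)\frac{(1-2\delta)\log\{1/(2\delta)\}-1}{\log(1/\delta)}. \tag{19}$$

The right side tends to one as $m\to\infty$ and $\delta\to0$. Thus the limiting constant in Theorem 3 cannot be improved, even for a single nondegenerate $P$.

The uniform distribution on $\{0,2\}$ has $\Delta_P(t)\sim\sqrt{2t}$ as $t\to0$. The same argument then shows that any replacement for the leading factor $\rho$ in (12) is at least the square root of the right side of (19).

### 5.2 Algorithms that know the densities

Full knowledge of the densities can improve the limiting worst case constant in (12) by at most a factor $\sqrt2$.

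**Proposition 1** *Let $0<\beta<1/2$, and let $p_j$ be uniform on $(j-1,j)$. Consider any algorithm that evaluates $g=fq$ at up to $n$ points of its choice, and that returns zero with probability at least $1/2$ when $g=0$. For some $g\ge0$ with $I=1$ and $\min_j\sigma_j<\infty$, its error is at least*

$$\min_j\sigma_j\sqrt{m\log\{1/(2\beta)\}/n}$$

*with probability greater than $\beta$.*

**Proof:** Put $y=m\log\{1/(2\beta)\}/n$. Choose a rational $\pi\in(0,1)$ with $-\log(1-\pi)<y\le\pi/(1-\pi)$. Cut each interval into $K$ equal cells, with $\pi K$ an integer. Pick one interval and $\pi K$ of its cells at random. Let $g=1/\pi$ on those cells and $g=0$ elsewhere. Then $\min_j\sigma_j^2=(1-\pi)/\pi$, so the answer zero has at least the stated error.

Suppose that the run on $g=0$ makes $n_j$ evaluations in interval $j$. Given that run, the chance that it misses all of the chosen cells is, up to $o(1)$ as $K\to\infty$, at least

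$$m^{-1}\sum_j(1-\pi)^{n_j}\ge(1-\pi)^{n/m}>2\beta.$$

In that event the algorithm gives the same answer for $g$ as for zero. For large $K$, its average probability of answering zero therefore exceeds $\beta$. So the same holds for some $g$. $\square$

### 5.3 Failure of fixed allocation

**Proposition 2** *Let $m\ge25$ and $d=\sqrt{m\log m/(4n)}\le1$. Any rule whose sample sizes are fixed in advance has error at least $d/2$, with probability greater than $1/3$, on some list of unbiased nonnegative methods with $1\le I\le2$ and $\min_j\sigma_j\le1$.*

**Proof:** Choose a set $J$ of $\lfloor m/2\rfloor$ methods with sample sizes $n_j\le2n/m$. In list 0, every method is uniform on $\{0,2\}$. For $j\in J$, let $\Pr_j$ describe the data when method $j$ alone is changed, to return 2 with probability $(1+d)/2$. By independence, the chi-squared divergence of the average of the $\Pr_j$ from $\Pr_0$ is

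$$|J|^{-2}\sum_{j\in J}\{(1+d^2)^{n_j}-1\}\le\sqrt m/|J|<4/9.$$

Their total variation distance is thus less than $1/3$. Hence either $\Pr_0(T\ge1+d/2)>1/3$, or $\Pr_j(T<1+d/2)>1/3$ for some $j$. In the second case, raise the other means to $1+d$ by rare large outputs, as in Theorem 4. For small $\omega$ the strict inequality persists. $\square$

For fixed $\delta\le1/6$ and large $n$, this error exceeds (12) by a factor of order $\sqrt{\log m}$.

### 5.4 Failure of unbiased rules

Mixture sampling with fixed coefficients is unbiased, and has finite variance when any one component does. No rule based on the outputs alone has both properties.

**Theorem 5** *Let $m\ge2$. Suppose that a rule is unbiased on every list of nonnegative methods with a common mean. Then it has infinite variance on some such list in which all methods but one are bounded.*

**Proof:** Averaging over the rule's own randomization cannot increase its variance. So regard $T$ as a function of the $m\times n$ array of potential outputs.

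Let every entry equal $y>2$ with probability $\omega$, and otherwise be uniform on $\{0,2\}$. Unbiasedness gives the polynomial identity $E(T)=1+\omega(y-1)$. Differentiating at $\omega=0$,

$$\sum_{j,i}\{E(T\mid Y_{ji}=y)-1\}=y-1,$$

where the remaining entries are uniform on $\{0,2\}$. It follows that $T\ge y/(mn)$ on some array with one entry equal to $y$ and all others in $\{0,2\}$.

There are finitely many choices for the position of $y$ and for the other entries. One choice therefore works along a sequence $y_1<y_2<\cdots$ with $y_r\ge4^r$. Give the method in that position mass $2^{-r-1}/y_r$ at each $y_r$, mass $1/4$ at 2, and the rest at zero. Its mean is one. Keep the other methods uniform on $\{0,2\}$. Then $E(T^2)$ is at least a positive multiple of $\sum_r2^{-r}y_r=\infty$. $\square$

## 6 Positivisation

Nonnegativity cannot simply be dropped. Suppose that one method keeps returning 1 and another keeps returning $-1$. If rare outputs of either sign are allowed, then either method could be exact while the other is still unbiased.

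Importance sampling offers a way out, because we can split the integrand. Owen & Zhou (2000) introduced positivisation in order to approach zero variance. Here it also supplies the safety.

Let $\int hq$ be known, and write

$$(f-h)q=\sum_{r\in\mathcal R_+}g_r-\sum_{r\in\mathcal R_-}g_r, \tag{20}$$

with $R$ nonnegative integrable terms in all. Put $I_r=\int g_r$. Let $\sigma_{jr}^2$ be the variance of $g_r/p_j$ under $p_j$, taken to be infinite if that ratio is biased for $I_r$.

Apply the rule of Section 4 to each term, with outputs $g_r(X_{ji})/p_j(X_{ji})$. Use the same independent points $X_{ji}\sim p_j$ for every $r$, drawing each point when it is first needed. From the resulting estimates $\hat I_r$, form

$$\hat I_\pm=\int hq+\sum_{r\in\mathcal R_+}\hat I_r-\sum_{r\in\mathcal R_-}\hat I_r.$$

**Theorem 6** *Let $b_r=\min_j\{\rho\sigma_{jr}\sqrt{2\eta_j}+\rho^2I_r\eta_j\}$. The estimate $\hat I_\pm$ uses at most $Rn-(R-1)N/\rho$ points. With probability at least $1-2R\delta$,*

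$$|\hat I_\pm-I|\le\max\Big\{\sum_{r\in\mathcal R_+}b_r,\ \sum_{r\in\mathcal R_-}b_r\Big\}. \tag{21}$$

**Proof:** Suppose that term $r$ uses $\ell_{jr}$ points from $p_j$. Since $\ell_{jr}>k_j$, the number of points drawn is

$$\sum_j\max_r\ell_{jr}\le\sum_j\Big\{k_j+\sum_r(\ell_{jr}-k_j)\Big\}=Rn-(R-1)N/\rho.$$

If $I_r=0$, then $\hat I_r=0$ almost surely. For the other terms we use (12). By a union bound, $0\le I_r-\hat I_r\le b_r$ for all $r$ with the stated probability. The errors from $\mathcal R_+$ and $\mathcal R_-$ then have opposite signs, which gives (21). $\square$

The simplest case has $h=0$ and the two terms $f_+q$ and $f_-q$. Taking a positive or negative part cannot increase a variance. So if $\sigma_j^2$ is the variance of ordinary importance sampling of $f$ from $p_j$, then with probability at least $1-4\delta$,

$$|\hat I_\pm-I|\le\min_j\Big\{\rho\,\sigma_j\sqrt{2\eta_j}+\rho^2\eta_j\int|f|q\Big\}.$$

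The number of points is $(1+o(1))n$ as $\rho\to1$ and $m/n\to0$. Thus the guarantee extends to integrands of both signs with the same limiting constant, and no density is ever evaluated at another sampler's points.

Equation (21) can be much smaller, because each term finds its own best sampler. If every $g_r$ is proportional to some $p_j$, then only the terms of order $1/n$ remain, and we need not know which density goes with which term.
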